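\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f^{\star}}
\newcommand{\xs}{x^{\star}}

\begin{document}
\title{Level-Value Adjustment for the Polyak Stepsize:\\ Optimal Rates with Few Exact Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Polyak stepsize depends on the optimal value, which level methods replace by a lower estimate. Liu, Bragin, Chen and Guan raise this estimate whenever a linear system becomes infeasible. Their main theorem states that the level values and the best objective values converge, even with approximate subgradients. It gives no rate and does not limit the number of exact subgradients. We determine the optimal trade-off between the two. Let $C$ bound the subgradients, let $D$ bound the diameter of the feasible set, and put $\kappa=CD/\eps$. With a suitable sequence of margins, the Polyak method certifies accuracy $\eps$ after at most $40\kappa^{2+2/(3^m-1)}$ oracle calls, of which at most $m$ must be exact. In high dimension this is optimal up to an absolute constant, and randomization does not improve the exponent. Thus $\log_3\ln\kappa+O(1)$ exact subgradients are necessary and sufficient for the classical bound $O(\kappa^2)$. We also determine the deterministic complexity, up to absolute constants, for every dimension, accuracy and $m$. Finally, we show that the original theorem fails on unbounded sets, and that no deterministic method can satisfy it in that generality.

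\medskip
\noindent\textbf{Keywords: non-smooth convex optimization; Polyak stepsize; level method; approximate subgradient; oracle complexity}
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad x\in\X,
\end{equation}
where $f:\R^n\to\R$ is convex and $\X$ is closed and convex. The optimal value $\fs$ is attained on a nonempty set $\X^\star$. Write $\|\cdot\|$ for the Euclidean norm and $P_\X$ for the projection onto $\X$. Replacing $\fs$ by a \emph{level value} $\bar f_k\le\fs$ in Polyak's stepsize \cite{polyak} gives the iteration
\begin{equation}\label{step}
x^{k+1}=P_\X\big(x^k-s^kg^k\big),\qquad s^k=\gamma\,\frac{F^k-\bar f_k}{\|g^k\|^2}.
\end{equation}
Classically, $F^k=f(x^k)$ and $g^k$ is a subgradient at $x^k$.

These two quantities can be expensive. In Lagrangian relaxation, $f(x)$ is the maximum of an integer program. Any feasible solution of that program gives an affine minorant of $f$, whereas the value $f(x)$ requires a proof of optimality. It is therefore natural to stop the solver as soon as it reaches a target. We model this as follows.

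\begin{assumption}\label{A1}
An oracle call consists of a point $x\in\X$ and a target $\tau$. It returns a pair $(F,g)$ with $\|g\|\le C$. If $f(x)\ge\tau$, the pair is only required to satisfy
\begin{equation}\label{approx}
\tau\le F\le f(x),\qquad F+g^\top(\xs-x)\le\fs\quad\text{for all }\xs\in\X^\star .
\end{equation}
If $f(x)<\tau$, then $F=f(x)$ and $g\in\partial f(x)$, and the call is termed \emph{exact}. The choice among admissible answers may depend on earlier calls.
\end{assumption}

Liu, Bragin, Chen and Guan \cite{LBCG}, building on \cite{BT}, combine \eqref{step} with a linear system called the Polyak Stepsize Violation Detector (PSVD). The level is raised whenever the system is infeasible. They call the method PSADLA, and their main theorem asserts that
\begin{equation}\label{limits}
\bar f_k\uparrow\fs\qquad\text{and}\qquad \min_{t\le k}f(x^t)\to\fs .
\end{equation}
It is stated first for true subgradients \cite[Theorem 2.6]{LBCG} and then for approximate ones \cite[Theorem 3.4]{LBCG}. The requirements of the second version are those of Assumption \ref{A1} with $\tau=\bar f_k+\eps$, for a fixed margin $\eps>0$.

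With true subgradients, rates for level methods are well understood; see \cite{LNN,kiwiel,HK} and the recent parameter-free methods of \cite{JTZ}. On a ball of diameter $D$, with $\kappa=CD/\eps$ large, the optimal number of calls for accuracy $\eps$ has order $n\ln(1+\kappa^2/n)$ \cite{NY,BGP,OG}. This is of order $\kappa^2$ in high dimension. Certificates under a fixed oracle error are studied in \cite{GGD}.

The work closest to ours concerns oracles with a target \cite{GGM,dOS}. The level bundle methods of de Oliveira and Sagastiz\'abal \cite{dOS} retain the bound $O(\kappa^2)$ on compact sets. If the target is kept a fixed fraction of the gap below the best value, each exact call shrinks the gap by a constant factor. This gives $O(\ln\kappa)$ exact calls, and the same logarithmic count appears in lazy conditional gradient methods \cite{BPZ}. We know of no smaller count at the optimal rate, and of no lower bound.

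Three matters are left open by \cite{LBCG}. There is no rate in \eqref{limits}. The proof of the second limit uses infinitely many exact values, so the saving from approximation is not quantified. Moreover, \eqref{limits} can fail when $\X$ is unbounded, as we show below. We therefore add the following assumption.

\begin{assumption}\label{A2}
The diameter of $\X$ is at most $D$.
\end{assumption}

\noindent It suffices to know a ball or box that contains a solution, since $\X$ can be intersected with it.

Our contributions are the following. First, we change PSADLA in two places: the detector includes the constraint $x\in\X$, and the margin is reduced after every exact call. Then \eqref{limits} holds. If $\fs-\bar f_0\le CD$, a gap of at most $\eps$ is certified within
\begin{equation}\label{rate}
40\,\kappa^{2+2/(3^m-1)}
\end{equation}
calls, at most $m$ of which are exact (Theorem \ref{T:polyak}). For $m=1,2,3$ the exponents are $3$, $9/4$ and $27/13$. The number of exact calls at the optimal rate falls from $O(\ln\kappa)$ to $\log_3\ln\kappa+O(1)$.

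Second, we prove that the optimal deterministic complexity in dimension $n$ is, up to absolute constants,
\begin{equation}\label{Lambda}
\Lambda(n,m,\kappa)=\inf\Big\{\sum_{i=1}^r\frac{\kappa_i}{\kappa_{i-1}}\min\{n,\kappa_i^2\}\;:\; r\le m,\ 1=\kappa_0<\dots<\kappa_r=\kappa\Big\}
\end{equation}
(Theorem \ref{T:main}). For $n\ge\kappa^2$ this has the order of \eqref{rate}, so the Polyak method is optimal for every $m$. Third, we show that the exponents in \eqref{rate} are also optimal for randomized methods (Theorem \ref{T:random}).

Section \ref{S2} develops the Polyak method. Section \ref{S3} proves the matching bounds. Section \ref{S4} discusses limitations and open questions.

\section{Polyak Stepsize with Level Adjustment and Decreasing Margins}\label{S2}

Subsection \ref{S21} explains why Assumption \ref{A2} is made. Subsection \ref{S22} presents the detector and the algorithm. Subsection \ref{S23} motivates the choice of margins, and Subsection \ref{S24} proves convergence.

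\subsection{The Role of Boundedness}\label{S21}

Fix $0<\gamma<\bar\gamma<2$ and put $\theta=\gamma/\bar\gamma$. While the level equals $\bar f$, the PSVD collects the inequalities
\begin{equation}\label{row}
(g^k)^\top(x-x^k)\le-\theta\,(F^k-\bar f)
\end{equation}
in the unknown $x$. The proof of \cite[Lemma 2.5]{LBCG} passes from the feasibility of every finite system to a point that satisfies all of them. Without compactness this step fails, and so does \eqref{limits}.

\begin{proposition}\label{P:counter}
Let $\X=\R^2$ and $f(\xi,\zeta)=(\xi^2+\zeta^2/4)^{1/2}$. Run PSADLA with true subgradients, $\gamma=1/2$, $\bar\gamma=1$ and $\bar f_0=-1$, from any point of
\[
W=\{(\xi,\zeta):1/4\le|\xi|\le2/5,\ 0<\zeta\le1/20\}.
\]
Then $\bar f_k=-1$ and $f(x^k)\ge1/4$ for all $k$, although $\fs=0$.
\end{proposition}

\begin{proof}
The gradient is $g=(\xi,\zeta/4)/f$. A step with level $-1$ gives
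\[
\xi'=(1-u)\xi,\qquad \zeta'=(1-u/4)\zeta,\qquad u=\tfrac12(1+1/f)\|g\|^{-2}.
\]
On $W$ we have $\xi^2\le f^2\le1.01\xi^2$ and $1\le\|g\|^{-2}\le1.01$. Hence
\[
0.5(|\xi|+0.99)\le u|\xi|\le0.505(|\xi|+1).
\]
It follows that $1<u<4$ and $0.29\le|\xi'|\le0.39$, so the new point lies in $W$. Every gradient on $W$ has a positive second coordinate. Thus any finite system \eqref{row} is satisfied by $(0,-z)$ for large $z$, and the level is never raised.
\end{proof}

A different algorithm cannot remove the difficulty.

\begin{proposition}\label{P:impossible}
Let $\X=\R^2$ and $\bar f_0=-1$. Consider a deterministic method whose levels never exceed $\fs$ on any $1$-Lipschitz convex function with an attained minimum $\fs>-1$. There is such a function with $\fs=0$ on which its levels never exceed $-1/2$, even though true values and subgradients are returned. If only finitely many calls in this run are exact, the same run also occurs under Assumption \ref{A1} for a function with $\fs=0$ and a unique minimizer.
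\end{proposition}

\begin{proof}
We construct vectors $a_1,a_2,\dots$ such that each open set $O_t=\{w:a_s^\top w<0\text{ for }s\le t\}$ is nonempty. Let $x^t$ be the $t$-th query point. If $x^t\ne0$, choose $w\in O_{t-1}$ linearly independent of $x^t$. Then choose $a_t$ with $a_t^\top w<0<a_t^\top x^t$. If $x^t=0$, require only $a_t^\top w<0$ for some $w\in O_{t-1}$. Scale $a_t$ down until $\|a_t\|\le1$ and $a_t^\top x^s\le a_s^\top x^s$ for all $s<t$. Answer with the value and a subgradient of $\max_{s\le t}a_s^\top x$.

All answers are true for $f(x)=\max\{0,\sup_sa_s^\top x\}$, which has $\fs=f(0)=0$. The first $t$ answers are also true for $\max\{-1/2,a_1^\top x,\dots,a_t^\top x\}$. This function attains the value $-1/2$, because $O_t\neq\emptyset$. So the level after $t$ calls is at most $-1/2$.

For the last claim, replace $f$ by $\max\{f,b\|\cdot\|\}$, with $b>0$ so small that the values at the exact calls do not change.
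\end{proof}

\subsection{The Bounded Detector and the Algorithm}\label{S22}

From now on Assumptions \ref{A1} and \ref{A2} hold. We call a system \eqref{row} \emph{infeasible} if no point of $\X$ satisfies it. The first lemma is the level update of \cite[Theorem 3.1]{LBCG}. The second is the usual distance argument for level methods, as in \cite{kiwiel}.

\begin{lemma}\label{L:level}
If the system \eqref{row} is infeasible, then
\begin{equation}\label{update}
\bar f':=\theta\bar f+(1-\theta)\min_kF^k<\fs,
\end{equation}
where $k$ ranges over the inequalities of the system.
\end{lemma}

\begin{proof}
A solution $\xs$ violates some inequality $k$. By \eqref{approx},
\[
\fs\ge F^k+(g^k)^\top(\xs-x^k)>F^k-\theta(F^k-\bar f)\ge\bar f'.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:length}
Put $\omega=\gamma^2(2/\bar\gamma-1)$. Suppose that $t$ consecutive steps \eqref{step} use the level $\bar f$ and satisfy $F^k\ge\bar f+\delta$, where $\delta>0$. If their system \eqref{row} is feasible, then $t\le C^2D^2/(\omega\delta^2)$.
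\end{lemma}

\begin{proof}
Let $x\in\X$ satisfy the system. Then every $g^k$ is nonzero. Since $P_\X$ is nonexpansive,
\begin{align*}
\|x^{k+1}-x\|^2&\le\|x^k-x\|^2-2s^k\theta(F^k-\bar f)+(s^k)^2\|g^k\|^2\\
&=\|x^k-x\|^2-\omega\,(F^k-\bar f)^2/\|g^k\|^2 .
\end{align*}
Summation gives
\begin{equation}\label{scalar}
\omega\sum_k(F^k-\bar f)^2/\|g^k\|^2\le D^2,
\end{equation}
and each term of the sum is at least $\delta^2/C^2$.
\end{proof}

\noindent\textbf{Algorithm 2.1: Polyak Method with Decreasing Margins}

\smallskip
\noindent\textbf{Step 1 (Initialization)} Choose $x^0\in\X$, a level $\bar f=\bar f_0\le\fs$, and a finite or infinite list of margins $\eps_1>\eps_2>\dots>0$. Set $i=1$ and $k=0$, and start with an empty system.

\smallskip
\noindent\textbf{Step 2 (Oracle Call)} Obtain $(F^k,g^k)$ by a call at $x^k$ with target $\bar f+\eps_i$. If $F^k<\bar f+\eps_i$, go to Step 5.

\smallskip
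\noindent\textbf{Step 3 (Update)} Compute $x^{k+1}$ by \eqref{step}, with $x^{k+1}=x^k$ if $g^k=0$. Add \eqref{row} to the system.

\smallskip
\noindent\textbf{Step 4 (Level Adjustment)} If the system is infeasible, replace $\bar f$ by $\bar f'$ from \eqref{update} and empty the system. Increase $k$ and go to Step 2.

\smallskip
\noindent\textbf{Step 5 (Margin Reduction)} The call was exact. Record $\hat x=x^k$ and empty the system. If $\eps_i$ is the last margin, return $(\hat x,\bar f)$. Otherwise set $x^{k+1}=x^k$, increase $i$ and $k$, and go to Step 2.

\smallskip
The calls made with margin $\eps_i$ form \emph{stage} $i$. Only the last call of a stage is exact. The test in Step 4 is a linear program when $\X$ is a polytope. If $D$ is known, it can be replaced by testing whether $g^k=0$ or \eqref{scalar} fails. All bounds below remain valid for this variant, which stores no past subgradients.

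\subsection{Intuitive Explanation}\label{S23}

In stage $i$ the level climbs by amounts of order $\eps_i$ or more. Each climb costs at most about $(CD/\eps_i)^2$ approximate subgradients. An exact call shows that the level is within $\eps_i$ of $\fs$. The previous stage left at most $\eps_{i-1}$ to climb, so stage $i$ costs at most about $C^2D^2\eps_{i-1}/\eps_i^3$ calls.

Halving the margin each time makes the early stages far cheaper than the last one, and so wastes exact calls. Balancing the costs makes $\eps_i$ proportional to the cube root of $\eps_{i-1}$. Related schedules arise in search with a limited number of overshoots (the egg-dropping puzzle), in posted pricing \cite{KL}, and in batched bandits \cite{PRCS}. Here each comparison with $\fs$ has a price that depends on its resolution.

\subsection{Convergence Proof}\label{S24}

\begin{theorem}\label{T:polyak}
Let $\eps_0\ge\fs-\bar f_0$.

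\emph{(a)} The levels of Algorithm 2.1 are nondecreasing and at most $\fs$. Stage $i$ ends with $f(\hat x)-\bar f<\eps_i$ after at most
\begin{equation}\label{stagecost}
\Big(1+\frac{\eps_{i-1}}{(1-\theta)\eps_i}\Big)\Big(1+\frac{C^2D^2}{\omega\eps_i^2}\Big)
\end{equation}
calls. In particular, \eqref{limits} holds whenever $\eps_i\to0$.

\emph{(b)} Let $\gamma=1/2$, $\bar\gamma=1$ and $m\ge1$. Suppose that $\fs-\bar f_0\le\Delta\le CD$ and $0<\eps<\Delta$. Use those of the margins
\begin{equation}\label{schedule}
\eps_i=2^{m-i}\,\eta\,(\Delta/\eta)^{3^{-i}}\quad(1\le i\le m),\qquad \eta=\eps\,(\eps/\Delta)^{1/(3^m-1)},
\end{equation}
that are smaller than $\Delta$. Then the algorithm returns $\bar f\le\fs\le f(\hat x)<\bar f+\eps$ after at most
\[
40\,(CD/\eps)^2\,(\Delta/\eps)^{2/(3^m-1)}
\]
calls, of which at most $m$ are exact.
\end{theorem}

\begin{proof}
(a) Every inequality stored in stage $i$ has $F^k\ge\bar f+\eps_i$. By Lemma \ref{L:level}, each adjustment raises the level by at least $(1-\theta)\eps_i$ and keeps it below $\fs$. Suppose that the stage begins with $\fs-\bar f\le\eps_{i-1}$. Then it contains at most $\eps_{i-1}/((1-\theta)\eps_i)$ adjustments.

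By Lemma \ref{L:length}, at most $1+C^2D^2/(\omega\eps_i^2)$ calls lead from an empty system to an adjustment or to an exact call. This proves \eqref{stagecost}. At the exact call, $\fs\le f(\hat x)<\bar f+\eps_i$. This is the hypothesis needed for the next stage.

(b) Take $\eps_0=\Delta$ in (a). Here $\theta=1/2$ and $\omega=1/4$. For $\eps_i\le\eps_{i-1}\le CD$, the bound \eqref{stagecost} is at most
\begin{equation}\label{fifteen}
15\,C^2D^2\,\eps_{i-1}/\eps_i^3 .
\end{equation}
Formula \eqref{schedule} is decreasing in $i$. It gives $\eps$ at $i=m$, and $2^m\Delta$ when extended to $i=0$. Its consecutive values satisfy $\eps_{i-1}/\eps_i^3=2\cdot4^{i-m}\eta^{-2}$. For the first margin actually used, the numerator in \eqref{fifteen} is $\Delta$, which is at most the preceding value of the formula. The total is therefore at most $15\cdot\frac83\,C^2D^2\eta^{-2}$, as claimed.
\end{proof}

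The margins \eqref{schedule} depend only on $\Delta$, $\eps$ and $m$. If $3^m\ge1+2\ln(\Delta/\eps)$, the bound is at most $109\,(CD/\eps)^2$. If no accuracy is prescribed, the margins $2^{-i}\Delta$ and \eqref{fifteen} give the rate $O(CD/\sqrt k)$ for both limits in \eqref{limits}.

\section{Optimal Complexity with Approximate Subgradients}\label{S3}

We now allow arbitrary query points, arbitrary targets and unlimited computation. A method is given $\X$, $C$, $D$, an accuracy $\eps<CD$, and a level with $0\le\fs-\bar f_0\le CD$. If no such level is known, one true subgradient provides it. Put $\kappa=CD/\eps$. An \emph{$(N,m)$-method}, with $N,m\ge1$, is a deterministic method that makes at most $N$ calls, at most $m$ of them exact, for every $f$ and all admissible answers.

\begin{theorem}\label{T:main}
There are absolute constants $c_1,c_2>0$ such that the following hold for all $n,m\ge1$ and $\kappa>1$.

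\emph{(a)} For every $\X$ there is an $(N,m)$-method with $N\le c_1\Lambda(n,m,\kappa)$ that returns $\bar f\le\fs\le f(\hat x)\le\bar f+\eps$.

\emph{(b)} Let $\X$ be a ball of diameter $D$. Suppose that an $(N,m)$-method always returns a number within $\eps$ of $\fs$, or always returns a point $\hat x\in\X$ with $f(\hat x)\le\fs+\eps$. Then $N\ge c_2\Lambda(n,m,\kappa)$.

\emph{(c)} If $n\ge\kappa^2$, then $\kappa^{2+2/(3^m-1)}\le\Lambda\le3\kappa^{2+2/(3^m-1)}$. If $n$ and $m$ are fixed and $\kappa$ is large enough, then $\Lambda=nm\kappa^{1/m}$.
\end{theorem}

In the proof of (b), $f$ is a maximum of finitely many affine functions, and every answer is one of them. This is the form that the oracle takes in Lagrangian relaxation. By (b) and (c), a method that uses $O(\kappa^2)$ calls in dimension $n\ge\kappa^2$ needs $m\ge\log_3\ln\kappa-O(1)$.

We use one property of \eqref{Lambda} repeatedly. Any positive sequence with $\kappa_0=1$, $r\le m$ and $\kappa_r\ge\kappa$ gives an upper bound on $\Lambda$, even if it is not increasing. To see this, keep only the terms that exceed all earlier ones, stop at the first term that is at least $\kappa$, and lower that term to $\kappa$. No remaining summand increases.

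\begin{proof}[Proof of Theorem \ref{T:main}(c)]
Let $n\ge\kappa^2$. A sequence in \eqref{Lambda} with sum $V$ satisfies $\kappa_i^3\le V\kappa_{i-1}$. Hence $\kappa\le V^{(1-3^{-m})/2}$, which is the lower bound. For the upper bound, take $\kappa_i=CD/\eps_i$ with the margins \eqref{schedule} and $\Delta=CD$.

In any dimension, equal ratios give $\Lambda\le nm\kappa^{1/m}$. In a cheaper sequence, every ratio $\kappa_i/\kappa_{i-1}$ would be at most $nm\kappa^{1/m}$. For large $\kappa$ this forces $r=m$ and $\kappa_1^2\ge n$. The arithmetic--geometric mean inequality then shows that the sequence is not cheaper.
\end{proof}

\subsection{The Upper Bound}

At high accuracy we replace the Polyak step by the center-of-gravity step of Levin and Newman; see \cite{NY}. We need two classical facts.
\begin{itemize}
\item A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \cite{grunbaum}.
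\item Under a centered Gaussian law, the probability of a finite intersection of slabs $\{y:|a^\top y|\le b\}$ is at least the product of their probabilities \cite{sidak}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{T:main}(a)]
Take a sequence in \eqref{Lambda} with sum at most $2\Lambda$, and put $\eps_i=CD/\kappa_i$. Let $j\ge0$ be the last index with $\kappa_j^2\le n$. Run Algorithm 2.1 for the stages $1,\dots,j$, with $\gamma=1/2$ and $\bar\gamma=1$. By \eqref{fifteen}, each stage costs at most $15$ times its summand. If $j<r$, it remains to perform the other stages in $O(n\Sigma)$ calls, where $\Sigma=\sum_{i>j}\kappa_i/\kappa_{i-1}$.

Let $\mathcal B$ be the ball of radius $2D$ about $x^0$, and fix $\xs\in\X^\star$. We keep a model $\varphi$, initially the constant $\bar f$. In stage $i$ we maintain
\begin{equation}\label{cginv}
\bar f\le\fs,\qquad\varphi(\xs)\le\fs,\qquad\min_\X\varphi\le\bar f+\eps_i/2 .
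\end{equation}
Let $w$ minimize $\varphi$ on $\X$, and let $p$ be the centroid of
\[
Z=\{y\in\mathcal B:\varphi(y)\le\bar f+\eps_i\}.
\]
This set contains a neighborhood of $w$. Call the oracle at $x=P_\X(p)$ with target $\bar f+\eps_i$.

If the call is exact, then $f(x)<\bar f+\eps_i$ and the stage ends. For $i=r$ we return $(x,\bar f)$. Otherwise we replace $\bar f$ by $\max\{\bar f,\varphi(w)-\eps_{i+1}/2\}$. This gives \eqref{cginv} for stage $i+1$. The target does not increase, so $Z$ does not grow.

If the call is not exact, let $\nu=(p-x)/\|p-x\|$, with $\nu=0$ when $p=x$. Put
\[
a(y)=F+(g+\|g\|\nu)^\top(y-x).
\]
Since $\nu^\top(\xs-x)\le0$, we have $a(\xs)\le\fs$. Also $a(p)\ge F\ge\bar f+\eps_i$ and $\|\nabla a\|\le2C$. There are two cases, and both preserve \eqref{cginv}.
\begin{itemize}
\item \emph{Cut.} If $\min_\X\max\{\varphi,a\}\le\bar f+\eps_i/2$, replace $\varphi$ by $\max\{\varphi,a\}$. Here $a$ is not constant, and the new set $Z$ lies in $\{a\le a(p)\}$. Its volume is at most $1-1/e$ times the old one.
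\item \emph{Raise.} Otherwise $\fs>\bar f+\eps_i/2$. Increase $\bar f$ by $\eps_i/2$ and discard $a$. The midpoint of $w$ and any point of the new set $Z$ lies in the old set. So the volume grows by a factor of at most $2^n$.
\end{itemize}
Stage $i$ begins with $\fs-\bar f\le\eps_{i-1}$. Hence there are at most $2\Sigma$ raises in total.

Suppose that $T$ cuts have been made. By \eqref{cginv}, $Z$ contains the intersection of the $T$ slabs $|\nabla a^\top(y-w)|\le\eps/2$ and the $n$ slabs $|y_l-w_l|\le D/\sqrt n$. Put $\rho=D/(8\kappa)$. Since $\kappa>\sqrt n$, each slab has half-width at least $2\rho$. It therefore has probability at least $0.95$ under the Gaussian law with mean $w$ and covariance $\rho^2I$. Bounding the density by its maximum, we obtain
\[
(2\pi\rho^2)^{n/2}\,0.95^{T+n}\le\operatorname{vol}Z\le(1-1/e)^T\,4^{n\Sigma}\operatorname{vol}\mathcal B .
\]
Since $\operatorname{vol}\mathcal B\le(2\pi e/n)^{n/2}(2D)^n$, this gives $1.5^T\le(28\cdot4^\Sigma\kappa/\sqrt n)^n$. Finally, $\ln(\kappa/\sqrt n)\le\ln(\kappa/\kappa_j)\le\Sigma$, so $T=O(n\Sigma)$. The raises and exact calls add at most $3\Sigma$ calls.
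\end{proof}

\subsection{The Lower Bound}\label{S32}

By scaling and translation, let $C=D=1$ and $\bar f_0=0$, and let $\X$ be the ball of radius $1/2$ about the origin. We build on the resisting oracle of Nemirovski and Yudin \cite{NY}, which fixes one sign per call and then passes to a smaller cube. Our adversary passes to a smaller cube only after an exact call. Otherwise it raises the function and uses the same coordinates again.

The adversary keeps a polyhedral model $\varphi$. To \emph{add} a function means to replace $\varphi$ by the maximum of the two. The adversary also keeps a floor $\ell$, a width $G$, a center $c$, and weights $L_1,\dots,L_n\in(0,1]$. Put
\[
\|y\|_L=\max_lL_l|y_l|,\qquad \Psi(y)=\ell+G+\|y-c\|_L .
\]
Calls are answered in blocks. Between blocks, two properties hold.
\begin{itemize}
\item[(I1)] $\varphi(y)\le\ell+\|y-c\|_L$ whenever $\|y-c\|_L\le G$.
\item[(I2)] If an exact call at $x$ has returned the value $v$, then $v=\varphi(x)\ge\Psi(x)$.
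\end{itemize}
Initially $\varphi\equiv0$, $\ell=0$, $c=0$, $0<G\le1$ and all weights equal $1$.

A \emph{block} has parameters $S\subseteq\{1,\dots,n\}$, $0<\delta\le G$ and $0<\lambda\le1/2$. It lasts for $|S|$ calls. First add the \emph{guard}
\[
\Gamma(y)=\max\Big\{\ell+\|y-c\|_L,\ \ \ell+\delta/2+\max_{l\notin S}L_l|y_l-c_l|\Big\},
\]
omitting the second entry if $S$ contains all coordinates. At a call $(x,\tau)$, choose $l\in S$ to maximize $L_l|x_l-c_l|$ among the indices not yet used in this block. Choose $\sigma_l=\pm1$ with $\sigma_l(x_l-c_l)\ge0$, and add the \emph{piece}
\[
p_l(y)=\ell+\delta+\sigma_lL_l(y_l-c_l).
\]
Return $\varphi(x)$ and the gradient of an active affine function. The call is exact if $\varphi(x)<\tau$.

If the block contains no exact call, it ends with an \emph{ascent}: $\ell'=\ell+\delta$ and $G'=G-\delta$. Otherwise it ends with a \emph{descent}:
\[
G'=\frac{\lambda\delta}{14},\qquad \ell'=\ell+\frac\delta2+6G',\qquad
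(c_l',L_l')=\begin{cases}\big(c_l-\frac{\sigma_l\delta}{2L_l},\ \frac{1-\lambda}3L_l\big),&l\in S,\\[2pt]\big(c_l,\ (1-\lambda)L_l\big),&l\notin S.\end{cases}
\]

\begin{lemma}\label{L:block}
Every block preserves (I1) and (I2). All functions added in the block are at most $\Psi$. An ascent leaves $\Psi$ unchanged, and after a descent
\begin{equation}\label{screen}
\Psi'\le\max\{\ell+\delta,\Gamma\}\le\Psi .
\end{equation}
\end{lemma}

\begin{proof}
Each added function is at most $\ell+\delta+\|\cdot-c\|_L\le\Psi$. So the values at earlier exact calls do not change, and the claims for an ascent follow. By the choice of $l$, the value returned at a call is not changed by later pieces of the same block.

Consider a descent. Fix $y$, and write $\max\{\ell+\delta,\Gamma(y)\}=\ell+\delta/2+z$, so that $z\ge\delta/2$. For $l\in S$ we have $L_l|y_l-c_l'|\le z+\delta\le3z$. For $l\notin S$ we have $L_l|y_l-c'_l|\le z$. Hence
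\[
\Psi'(y)\le\ell+\delta/2+\lambda\delta/2+(1-\lambda)z\le\ell+\delta/2+z,
\]
which proves \eqref{screen}. Every point $x$ queried in the block has $\varphi(x)\ge\max\{\ell+\delta,\Gamma(x)\}$. Thus \eqref{screen} gives (I2) for both new and old exact calls.

For (I1), let $\|y-c'\|_{L'}\le G'$. Then $\|y-c'\|_L\le6G'\le\delta/2$. Since $\|c'-c\|_L=\delta/2$, we get $\|y-c\|_L\le G$. At $y$, the old model, the guard and all the pieces are at most $\ell+\delta/2+\|y-c'\|_L\le\ell'$.
\end{proof}

At every moment, $\varphi$ is convex and $1$-Lipschitz, its minimum on $\X$ lies in $[0,1]$, and it is consistent with all answers given. The method therefore respects its budgets $N$ and $m$ against this adversary.

\begin{proof}[Proof of Theorem \ref{T:main}(b)]
Put
\[
n'=\min\{n,N\},\qquad \beta=2^{-16},\qquad d_i=N^{-(1-3^{-i})/2}.
\]
Then $d_0=1$ and $d_{i-1}=Nd_i^3$. Let $j$ be the largest $i\in\{1,\dots,m\}$ with $n'd_i^2\ge2^{22}$, and let $j=0$ if there is none. Start with $G=\beta8^{-j}/28$.

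\smallskip
\textbf{First phase.} For $i=1,\dots,j$, write $t=j-i$. In round $i$, play blocks until the first descent. Use a set $S_i$ disjoint from those of earlier rounds, with
\begin{equation}\label{params}
|S_i|=k_i=\lceil2^{19}4^td_i^{-2}\rceil,\qquad\delta_i=\beta4^{-t}d_i,\qquad\lambda_i=2^{-t-1}.
\end{equation}
If the method stops early, complete the phase with fictitious exact calls.

We check that the rounds can be played. We have
\[
d_{i-1}/d_i=Nd_i^2=(Nd_j^2)^{3^t}\ge2^{22+t}.
\]
Hence, if $j\ge1$, then $\sum_ik_i\le2^{21}d_j^{-2}\le n'/2$, so there are enough coordinates. Round $i$ begins with $G=\beta8^{-t-1}d_{i-1}/28$. At that time $G/\delta_i=2^{-t}Nd_i^2/224\ge2$. The integer $Q_i=\lfloor G/\delta_i\rfloor$ therefore satisfies
\begin{equation}\label{room}
Q_ik_i\ge1000\cdot2^tN .
\end{equation}
The round has at most $N/k_i<Q_i$ ascents, so $\delta_i\le G$ in each of its blocks.

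The weights of coordinates not yet used exceed $\prod_{t\ge0}(1-2^{-t-1})>1/4$. The descent of round $i$ thus moves $c$ by at most $2\sqrt{k_i}\,\delta_i\le2^{-5-t}$. The phase ends with
\begin{equation}\label{phaseone}
G=\beta d_j/28,\qquad\|c\|\le1/16 .
\end{equation}

\textbf{Second phase.} Fix a set $S$ of $k=\lceil n'/2\rceil$ unused coordinates. Put
\[
B=\lceil N/k\rceil,\qquad q=\min\{m-j,B\}.
\]
While the method continues, play blocks on $S$ with $\lambda=1/2$. Take $\delta=\beta G/B$ up to and including the first descent, and $\delta=qG/(2B)$ afterwards. Complete the last block with fictitious calls that are not exact. There are at most $B$ blocks. If there is any, the method has already made $j$ exact calls, so there are at most $q$ descents.

A descent requires $j<m$, and then $n'd_{j+1}^2<2^{22}$. Since $d_j/B\le kd_{j+1}^3$, the first descent moves $c$ by at most
\[
2\sqrt k\,\frac{\beta^2d_j}{28B}\le\frac{\beta^2}{14}\,(kd_{j+1}^2)^{3/2}\le\frac17 .
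\]
A descent divides the weights on $S$ by $6$, and the following values of $\delta$ are smaller by a factor of at least $56$. So the moves in this phase total at most $1/6$, and finally $\|c\|<1/4$. For $l\in S$ the ratio $G/L_l$ never increases in this phase, so it stays below $\beta$.

Next we bound the final width. Let $q\ge1$. The ascents multiply $G$ by at least $(1-q/(2B))^B\ge2^{-q}$ in total. The first descent multiplies it by $\beta/(28B)\ge\beta2^{-q}q/(56B)$, and each later descent by $q/(56B)$. Therefore
\begin{equation}\label{width}
G\ge\frac{\beta^2d_j}{28}\Big(\frac q{224B}\Big)^q .
\end{equation}
If $q=0$, the ascents multiply $G$ by at least $1-\beta$. Then \eqref{width} holds with the last factor read as $1$.

\smallskip
\textbf{Indistinguishable instances.} By (I2), adding an affine function that is at most $\Psi$ keeps all answers admissible. By (I1), adding the constant $\ell$ gives $\fs=\ell$, and adding the constant $\ell+G$ gives $\fs=\ell+G$.

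Given an output point $\hat x$, we can instead add $\ell+G+\sigma L_l(y_l-c_l)$, with $l\in S$, $\sigma=\pm1$ and $\sigma(\hat x_l-c_l)\ge0$. Then $f(\hat x)\ge\ell+G$. Moving $c$ by $-\sigma G/(2L_l)$ in coordinate $l$ gives a point of $\X$, where $f\le\ell+G/2$ by (I1).

All three functions have $0\le\fs\le1$. Hence either guarantee in (b) implies $G\le2/\kappa$. With $K=56/\beta^2$, inequality \eqref{width} gives
\begin{equation}\label{kappabound}
\kappa\le K\,d_j^{-1}\,(224B/q)^q .
\end{equation}

\textbf{Comparison with $\Lambda$.} Put $\kappa_0=1$ and $\kappa_i=K2^{i-j}/d_i$ for $1\le i\le j$. Continue with $q$ terms, each $224KB/q$ times its predecessor. We have $1\le j+q\le m$, and the last term is at least $\kappa$ by \eqref{kappabound}.

For $i\le j$, the summand in \eqref{Lambda} is at most $\kappa_i^3/\kappa_{i-1}\le2K^34^{i-j}N$. These summands total $O(N)$. If $n\le N$, the other summands total at most $224KBn$, and $Bn\le3N$. If $n>N$, then $q\le B\le2$. In that case the last $q$ ratios are bounded and the corresponding terms are $O(1/d_j)=O(\sqrt N)$, so these summands again total $O(N)$. Thus $\Lambda=O(N)$, with an absolute constant.
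\end{proof}

\subsection{Randomized Methods}

The first phase above can also be drawn before the run begins. The hypothesis of the next theorem holds for each fixed $m$ when $N$ is large and $n\ge N$.

\begin{theorem}\label{T:random}
Let $\X$ be a ball of diameter $D$, and let $\min\{n,N\}\ge2^{22}N^{1-3^{-m}}$. For every randomized method that makes at most $N$ calls, there are a fixed function and a fixed oracle with the following property. With probability at least $4/5$, the method makes more than $m$ exact calls, or its estimate of $\fs$ has error greater than $2^{-26}\,CD\,N^{-(1-3^{-m})/2}$.
\end{theorem}

\begin{proof}
Use the normalization and the parameters of Subsection \ref{S32}. The hypothesis means that $j=m$. By averaging, it suffices to prove the claim for a deterministic method and a random instance.

\smallskip
\textbf{The instance.} For round $i$, form the $Q_i$ blocks that would follow $0,1,\dots,Q_i-1$ ascents, with independent uniform signs. List each guard followed by its $k_i$ pieces. Truncate this list after a piece $J_i$, chosen uniformly and independently. Then perform the descent of the block containing $J_i$, and go to the next round. After round $m$, append the constant $\ell+uG$, with $u$ uniform in $[0,1]$. Let $f$ be the maximum of all listed functions.

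The proofs of (I1), \eqref{screen} and \eqref{phaseone} hold for any signs, also when pieces are omitted. Hence $\fs=\ell+uG$, with $G=\beta d_m/28$.

The oracle scans the list and answers with the first function that reaches $\tau$ at $x$. If this is the final constant, it returns $(\tau,0)$. If there is no such function, it answers with the first function that attains $f(x)$.

\smallskip
\textbf{One round.} We follow the rounds in order. Round $i$ \emph{ends} at the first call, after the end of round $i-1$, at which no function of the rounds $1,\dots,i$ reaches the target. It ends \emph{regularly} if, at that point $x$, some retained piece of the block containing $J_i$ has value at least $\ell+\delta_i$. Here $\ell$ is the floor of that block. In this case \eqref{screen} shows that $f(x)$ is attained within the first $i$ rounds. So the call is exact, and its answer does not depend on later rounds.

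Fix the data of the earlier rounds, and suppose that they ended regularly. Say that a scan \emph{reads} a sign if it arrives at a piece that reaches the target for at least one choice of that sign. Unread signs do not affect the scans, so they remain independent and uniform. A first reading stops the scan with conditional probability at least $1/2$.

Consider the auxiliary run in which the list of round $i$ is not truncated, stopped when a scan passes that whole list. It reads at most $2N$ signs of round $i$ in expectation. It is independent of $J_i$, and it agrees with the true run until a scan passes $J_i$.

Put $h=t+6$, where $t=m-i$, and consider the last $h$ pieces up to $J_i$. They fail to exist within a single block with probability at most $h/k_i$. One of them is read in the auxiliary run with probability at most $2Nh/(Q_ik_i)$. If they lie in one block and are unread when the round ends, all have values below $\ell+\delta_i$ with conditional probability at most $2^{-h}$. By \eqref{params} and \eqref{room}, the probability that some round ends irregularly is at most
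\[
\sum_{t\ge0}\Big(\frac{t+6}{2^{19}4^t}+\frac{2(t+6)}{1000\cdot2^t}+2^{-t-6}\Big)<\frac1{10}.
\]

\textbf{The final constant.} The event that no round ends irregularly does not depend on $u$. Fix the data of all rounds in this event. If the method stops before round $m$ ends, its output does not depend on $u$. Otherwise it has made $m$ exact calls. Unless it makes another, it receives the same answers as it would for $u=1$.

In both cases, a run with at most $m$ exact calls outputs a number that does not depend on $u$. This number is within $G/20$ of $\ell+uG$ with probability at most $1/10$. Since $G/20\ge2^{-26}d_m$, the theorem follows.
\end{proof}

\section{Conclusions}\label{S4}

On a bounded set, level adjustment for the Polyak stepsize needs very few exact subgradients. One suffices for any prescribed accuracy, and doubly logarithmically many give the optimal rate. In high dimension the Polyak method is optimal for every budget of exact calls. Formula \eqref{Lambda} gives the deterministic complexity in every dimension.

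The results have limitations. They use Assumption \ref{A2}, which \cite{LBCG} does not make; Propositions \ref{P:counter} and \ref{P:impossible} show that it cannot simply be dropped. The margins \eqref{schedule} require the accuracy in advance. The center-of-gravity steps establish an oracle bound and are not an efficient implementation. The constants in the lower bounds are not optimized, and we report no numerical experiments.

Two questions remain open. One is whether randomization can improve on \eqref{Lambda} in low dimension. The other is how the trade-off changes under sharpness or quadratic growth, where an exact call also helps to localize the solution.

\end{document}
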